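# No Choice of Centering Parameters and Damped Steps Makes the Primal-Dual Newton Method for Linear Programming Strongly Polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Tapia showed that the generic primal-dual interior-point algorithm converges superlinearly, even on degenerate linear programs, if its parameters are suitably chosen and its iterates stay in a wide neighborhood of the central path. The known exponential lower bound for this algorithm also assumes a wide neighborhood. In this paper, we prove a superpolynomial lower bound without any neighborhood assumption. For infinitely many $n$, we construct a linear program with $n$ variables and a starting point on its central path with the following property. For every choice of centering parameters in $[0,1]$ and common primal-dual step-lengths in $(0,1]$, the objective value stays above that of a nonoptimal vertex for $2^{\Omega(n^{1/16})}$ iterations. The data are rational and of very large bit length.

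## 1 Introduction

We study the linear program

$$\min\ c^Tx\quad\text{subject to}\quad Ax=b,\ x\ge 0, \tag{1.1}$$

with $x\in\mathbb R^n$ and dual slack $y\in c+\operatorname{range}(A^T)$, $y\ge0$. We write $x\circ y$ for the componentwise product, $e$ for the vector of ones, and $\mu=x^Ty/n$.

**Algorithm 1.** Start from a strictly feasible pair $(x,y)$ and repeat the following.

1. Choose $\sigma\in[0,1]$ and set $t=\sigma\mu$.
2. Solve $y\circ d_x+x\circ d_y=te-x\circ y$ with $Ad_x=0$ and $d_y\in\operatorname{range}(A^T)$.
3. Choose $\alpha\in(0,1]$ such that $(x,y)+\alpha(d_x,d_y)>0$, and move to this point.

Zhang, Tapia and Dennis [11] gave conditions for the superlinear and quadratic convergence of this algorithm. Zhang and Tapia [10] removed the assumptions of nondegeneracy and of convergence of the iterates. They retained the centrality assumption

**A2** The ratio $\min_i x_iy_i/\mu$ is bounded away from zero.

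Their question about one-step quadratic convergence was later answered by Gonzaga [6]. They also stressed that both parameters are at the designer's disposal, and observed that the onset of fast convergence depends on the problem. This raises a further question. Can the parameters be chosen so that the final stage is always reached in a number of iterations polynomial in $n$?

For methods that follow the central path, the answer is negative. Allamigeon, Benchimol, Gaubert and Joswig [1] proved an exponential lower bound for trajectories contained in a wide neighborhood. Related bounds hold for other barriers [3, 12]. In the other direction, layered least squares methods [9, 2] have iteration bounds that do not depend on the accuracy, and the method of [2] matches every path-following method up to a polynomial factor. For the Mizuno–Todd–Ye method, the bound of Monteiro and Tsuchiya [8] depends on the accuracy only through a double logarithm.

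These lower bounds count the line segments needed to stay near the central path, so they do not apply once the neighborhood is dropped. This is a real limitation. Proposition 2.1 below shows that, without A2, Algorithm 1 can reach any accuracy in $n+1$ steps near a nondegenerate solution. Thus a small tolerance, or large numbers in the data, do not by themselves force many iterations.

We show that the answer is still negative without A2. The parameters may be chosen with full knowledge of the solution, the iterates may come arbitrarily close to the boundary, and the starting point is exactly central. The construction uses repeated folding, an idea that underlies [4] and [1], and it weights a variable by duplication, as in [5]. The new ingredient is a mechanism that keeps certain groups of complementarity products central under every choice of parameters.

Section 2 contains preliminaries. In Section 3, we give the construction and reduce the main result, Theorem 3.1, to an invariance property. Sections 4 and 5 prove that property, and Section 6 contains concluding remarks.

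## 2 Preliminaries

The following observation is not used later. It shows what a lower bound without A2 has to exclude.

**Proposition 2.1.** *Suppose that (1.1) has a primal and dual nondegenerate optimal basis. There is $\bar\mu>0$ such that, from any strictly feasible pair with $\mu\le\bar\mu$ and for any $t\in(0,\min_i x_iy_i)$, Algorithm 1 can reach $\mu=t$ in at most $n+1$ steps.*

**Proof.** Let $p$ collect the variables that vanish at the solution, let $q$ collect their partners, and put $w=p\circ q$. Then $q=q^*+Kp$ for a matrix $K$ and some $q^*>0$, and $p=O(\mu)$. The Newton equation $q\circ d_p+p\circ Kd_p=te-w$ gives $d_p=O(\mu)$. Hence $|d_q|\le q/10$ for small $\bar\mu$.

If $w_i\in[t/2,2t]$, then $|(d_p)_i(d_q)_i|\le(|t-w_i|+w_i/10)/10\le0.12t$. So $w_i\in(t/2,2t)$ after any step. Keep $t$ fixed, and take the longest step $\alpha\le1$ along which $w\ge te/2$. Each step with $\alpha<1$ brings a new product into $[t/2,2t]$, and a step with $\alpha=1$ gives $\mu=t$. ∎

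A *network* of size $n'$ is an $(n'+1)$-dimensional subspace of points $(u,v)\in\mathbb R^{n'}\times\mathbb R^{n'}$, together with two linear forms $(P,Q)$, called its *port*. We require that

$$u^Tv=PQ$$

on the subspace, and that every positive value of $(P,Q)$ be attained at a positive point. By connectedness, $P$ and $Q$ are then positive at all positive points.

A network defines the linear program of minimizing $P$ over its points $x=(u,v)\ge0$ with $Q=1$. Let $J(u,v)=(v,u)$, and let $L_0$ be the subspace on which $Q=0$. Since $\dim L_0=n'$ and $u^Tv=0$ on $L_0$, we have $L_0^\perp=JL_0$. Thus $Jx$ is a dual slack for every feasible $x$.

By uniqueness, the central points have the form $(x,Jx)$, and the Newton direction at such a pair satisfies $d_y=Jd_x$. So Algorithm 1, started at a central point, is an iteration on $(u,v)$ with $\mu=P/n'$.

For a quantity $f$, we write $f^+$ for its value after a step, $\Delta f=f^+-f$, and $\hat f=f^+/f$. Put $a=\alpha(1-\sigma)$, so that $\hat\mu=1-a$. Every complementary pair $(u_i,v_i)$ satisfies

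$$\hat u_i+\hat v_i=2-\alpha+\frac{\alpha t}{u_iv_i}. \tag{2.1}$$

Polarization of $u^Tv=PQ$ shows that the port of every subnetwork, of size $n'$ say, satisfies

$$\hat P+\hat Q=2-\alpha+\kappa,\qquad \kappa=\frac{n'\alpha t}{PQ}. \tag{2.2}$$

We often use the following consequence of (2.1):

$$v_i^+\le2v_i+t/u_i,\qquad u_i^+\le 2u_i+t/v_i. \tag{2.3}$$

## 3 The Lower Bound

**Theorem 3.1.** *For every sufficiently large integer $k$ there are a linear program (1.1) with rational data and $n=O(k^{16})$, a point $(x^0,y^0)$ on its central path, and a nonoptimal vertex $\bar x$, such that every sequence generated by Algorithm 1 from $(x^0,y^0)$ satisfies*

$$c^Tx^j>c^T\bar x\qquad\text{for all } j\le2^{k-1}.$$

Fix a sufficiently small rational constant $\gamma>0$ and put

$$g_1=k^{-3},\quad g_2=k^{-1},\quad h=k^{-4},\quad N=k^{15},$$
$$M=2^k,\quad R=4^M\log4,\quad \Lambda=\log k,\quad \varepsilon=\Lambda k^{-5}.$$

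Asymptotic notation refers to $k\to\infty$ and is uniform over all choices of parameters. The constants $C$, and those in $O$, $\lesssim$ and $\asymp$, may depend on $\gamma$. The symbol $C_0$ denotes constants that do not depend on $\gamma$.

### 3.1 Construction

A *terminal* is the network $u_1=\dots=u_N=P$, $Q=\sum_i v_i$. A network can be *scaled*, by replacing its port with $(\lambda P,Q/\lambda)$, or *reversed*, by exchanging $P$ and $Q$.

The *join* of networks with ports $(P_i,Q_i)$ and sizes $n_i$ is given by

$$P_i=\lambda_iP,\qquad Q=\sum_i\lambda_iQ_i.$$

Here the $\lambda_i$ are positive rationals with $\lambda_i^2=(1+O(M^{-2}))\,n_i/\sum_jn_j$. At a central point the products $P_iQ_i$ are proportional to the sizes $n_i$. Since all $\hat P_i$ agree, (2.2) shows that all $\hat Q_i$ agree, so every step preserves this proportionality. Consequently $Q_i/P_i=(1+O(M^{-2}))Q/P$ throughout a run.

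A *module* adds pairs to a network with *inner* port $(p,q)$ and produces a network with *outer* port $(P,Q)$. We use three kinds.

A **fold** adds one pair $(u,v)$, with

$$P=p+v,\qquad Q=p+u,\qquad q=p+u+v.$$

A **gate** of level $g'$ adds pairs $(\xi,\varphi)$ and $(\zeta,\psi)$. With $\lambda=1/(1-g')$,

$$P=p+\zeta+2h\varphi,\qquad Q=q-\lambda\zeta-h\varphi,$$
$$\xi+\zeta=h(2Q-p),\qquad \psi-\varphi=Q-\lambda p.$$

A **brake** with parameter $\theta\in\{\gamma,100\}$ adds pairs $(u,v)$, $(\xi,\varphi)$ and $(\zeta,\psi)$. With $U=u+\gamma\psi+2\theta\xi$ and $V=v-\xi$,

$$P=p+V,\qquad Q=p+U,\qquad q=p+U+V-h\psi-\theta\xi,$$
$$\xi+\zeta=hp+\gamma v,\qquad \varphi-\psi=\theta(p+2v)-U.$$

In each case, expansion shows that $m:=PQ-pq$ is the sum of the added products. The dimension grows by the number of added pairs. Any positive $(P,Q)$ is attained by taking $p$ small, together with $\zeta$ small in a gate, and with $\xi$ small and $\psi=U$ in a brake. So each module produces a network. We call $\omega=m/(pq)$ its *load*.

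A fold with small load replaces $\log(Q/P)$ by approximately its absolute value. Near $P=Q$, however, one step could give an unprotected fold a large load. Gates prevent this. They work only if their own loads have been reset, and brakes force the algorithm to stop in a way that causes such resets.

Let $\mathcal G$ be the join of four gates, each applied to its own terminal, of levels $g_1$, $(1+\gamma)g_1$, $g_2$ and $(1+\gamma)g_2$. Let $\mathcal N_{k+1}$ be a terminal, and put $R_i=2^{k-i}R$. For $i=k,\dots,1$, let $\mathcal N_i$ be the join of five networks:

- a fold applied to the join of $\mathcal G$ and $\mathcal N_{i+1}$;
- the two brakes, each applied to a copy of $\mathcal G$;
- reversed copies of these two networks.

In the first item, $\mathcal N_{i+1}$ is scaled so that its own $\log(Q/P)$ is $R_i/2$ less than that of the scaled port. The modules added at this stage form *layer* $i$. Our linear program is the one defined by $\mathcal N_1$. It has rational data and $O(kN)$ variables.

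Let $n_1$ be the size of $\mathcal N_1$, and define

$$\ell_1=-\log(n_1\mu),\qquad \ell_{i+1}=|\ell_i|-R_i/2.$$

We start at the central point with $\ell_1=-R_1$ and consider runs with $\ell_1\le R_1$. Each $\ell_i$ moves between $-R_i$ and $R_i$ at unit speed in $\log\mu$, and it turns at the zeros of $\ell_1,\dots,\ell_{i-1}$. Altogether there are $2^k-1$ zeros, spaced $R$ apart.

For a module in layer $i$ we write $\ell=\ell_i$, except that $\ell=-\ell_i$ for reversed brakes and their gates.

### 3.2 Consequences of small loads

We consider the following assumption on a run.

**B** At every point of the polygonal path through the iterates, $\omega\le\Lambda g_1^2$ for folds, $\omega\le\Lambda g_2^2$ for brakes, and $\omega\le\sqrt\gamma\,h$ for gates.

Central points satisfy these bounds strictly, because $\omega\le3/N$ there. For a fold or brake, put $d=1-p/q$. For a fold, also put $U=u$, $V=v$ and $\xi=\psi=0$.

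**Lemma 3.1.** *Assume B.*

*(i) In a fold or brake, $p$ and $q$ equal $\min(P,Q)$ and $\max(P,Q)$ up to factors $1+O(\sqrt\omega+h)$. If $Q\le P/2$, then $U\lesssim\omega p$ and the factors are $1+O(\omega)$. The symmetric statement holds for a fold. If $Q\ge2P$ in a brake, then $v,\xi,\zeta\lesssim(\omega+h)p$. If $P\asymp Q$, then*

$$d\ge|P-Q|/\max(P,Q)-O(\omega+h).$$

*(ii) In a gate, $p$ and $q$ equal $P$ and $Q$ up to factors $1+O(h)$, and $\min(\varphi,\psi)\le C_0(\omega/h)p$.*

*(iii) The outer port of a fold or brake satisfies $\log(Q/P)=\ell+o(1)$, with error $O(\varepsilon)$ if $|\ell|\le R/2$. Every module satisfies $\log(q/p)=|\ell|+o(1)$.*

*(iv) Every subnetwork of size $n'$ has $PQ=(1+o(1))n'\mu$. The relative error is $O(\varepsilon)$ at outer ports of folds and brakes. In particular, $\kappa\asymp\alpha\sigma$ and $\kappa\lesssim\hat P\hat Q\lesssim\hat P$.*

**Proof.** (i) All the assertions follow from

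$$UV=m-p(h\psi+\theta\xi),\qquad V\ge(1-\gamma)v-hp, \tag{3.1}$$

together with $U-V=Q-P$ and $p=\min(P,Q)-\min(U,V)$. In particular, $UV\le m$ and $h\psi+\theta\xi\le\omega q+hU$.

(ii) By (i), a gate has $P\le(1+o(1))Q$. Hence $\xi+\zeta$ lies between $hQ/2$ and $2hQ$, and $m\ge(\xi+\zeta)\min(\varphi,\psi)$ gives the last assertion. It follows that $\varphi\lesssim P$. Also $\zeta\lesssim hP$: this is clear if $Q\le2P$, and otherwise $\psi\gtrsim Q$ gives $\zeta\lesssim\omega P$.

(iii), (iv) Add the errors over the layers. If $|\ell|\le R/2$, then all earlier layers have $|\ell_i|\ge R/2$, so each contributes $O(\Lambda g_1^2)$. Finally, $P^+Q^+\gtrsim n'\mu^+\ge n'\alpha t$. ∎

**Lemma 3.2.** *Assume B.*

*(i) A step that meets a zero of $\ell$ begins or ends within $o(1)$ of that zero, as measured in $\log\mu$.*

*(ii) Suppose that $|\ell|\le R/2$ throughout a step. Up to an error $O(\varepsilon\kappa+M^{-2})$, the outer port of a fold or brake has $(\hat P,\hat Q)=(1-a,1)$ if $\ell$ is increasing, and $(\hat P,\hat Q)=(1,1-a)$ if $\ell$ is decreasing.*

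**Proof.** (i) For the fold of this layer, $q/p$ is a ratio of affine functions along the step, so it is monotone. By Lemma 3.1(iii), $|\ell|=o(1)$ from the zero to one end of the step.

(ii) The port of $\mathcal N_1$ has $(\hat P,\hat Q)=(1-a,1)$. At each earlier fold, $q=\max(P,Q)(1+O(e^{-R/2}))$, and the inner and outer values of $\kappa$ differ by $O(\Lambda g_1^2\kappa)$. By (2.2), this fold passes on the two ratios with an error $O(\Lambda g_1^2\kappa+e^{-R/2})$. It exchanges them when its $\ell$ is negative. ∎

**Theorem 3.2.** *Every run of at most $M$ steps satisfies B.*

We prove this in Sections 4 and 5.

**Proof of Theorem 3.1.** Let $P_*$ be the objective value at the next-to-last of the $2^k-1$ zeros. If a run reaches $P_*$, truncate it there. By Theorem 3.2 and Lemma 3.2(i), it has at least $2^k-2>2^{k-1}$ steps. The optimal value is zero, so it remains to find a vertex with $0<P<P_*$.

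Suppose that there is none. Let $u_1$ be a variable of the terminal $\mathcal N_{k+1}$. The maximum of $u_1$ over feasible points with $P\le\pi$ is then $\beta_0+\beta_1\pi$ on $[0,P_*]$, with $\beta_0,\beta_1\ge0$.

We use a standard comparison (see [7, 2]). If $(u,v)$ is central with objective value $\pi$, and $(u',v')$ is feasible with value at most $\pi$, then $u'^Tv+u^Tv'\le2\pi$. So the central value of $u_1$ is within a factor $2n_1$ of $\beta_0+\beta_1\pi$.

The estimates of Lemma 3.1 hold at central points. They show that the central value of $u_1$ is proportional to $(1+o(1))\sqrt\pi\,e^{-|\ell_k|/2}$. It is therefore nearly constant on $[e^{-R}P_*,P_*]$ and nearly proportional to $\pi$ on $[e^{-2R}P_*,e^{-R}P_*]$. For large $k$, no function $\beta_0+\beta_1\pi$ has both properties up to a factor $O(n_1)$. ∎

## 4 Steps Away from the Zeros

Throughout Sections 4 and 5 we consider a run of at most $M$ steps that satisfies B, and we prove strictly better bounds on its loads.

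A *visit* of a fold or gate is a maximal sequence of consecutive iterates with $|\ell|\le3$. For a brake the range is $-3\le\ell\le7$. The maximal sequences of other iterates are *excursions*. A step belongs to the visit or excursion in which it begins.

By Lemma 3.2(i), $\ell$ has constant sign in an excursion, and the last step passes the next zero by at most $o(1)$. Moreover, an excursion between two visits contains an iterate with $|\ell|\ge R-1$. We call an excursion of a brake with $\ell>7$ *open*, and all other excursions *regular*.

Put $\rho=p/q$, $r=\hat q/\hat p=\rho/\rho^+$, and $\tilde\kappa=\kappa/\hat p$, where $\kappa$ belongs to the inner port. Then $\kappa\lesssim\tilde\kappa\lesssim1$.

For an added pair, let $X$ be a constant multiple of one member divided by $p$, and let $Y$ be a constant multiple of the other member divided by $q$. Subtracting (2.2) from (2.1) gives

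$$Y\Delta X+rX\Delta Y=\tilde\kappa(\nu-XY), \tag{4.1}$$

where the constant $\nu$ is the value of $XY$ at central points.

**Lemma 4.1.** *Let a regular excursion begin with load $\omega_0$.*

*(i) Throughout the excursion and at the next iterate, $\omega\lesssim\omega_0+1/N$. For a gate the constant is independent of $\gamma$.*

*(ii) Suppose that the excursion begins at the starting point or with $|\ell|\le5$. Then the following visit, if there is one, begins with $\omega\lesssim1/N$. For a gate it also begins with $\varphi\lesssim p/(Nh)$.*

**Proof.** The defining equations give $Y_i=a_i-\rho L_i(X)$, where each $L_i$ is affine with bounded coefficients. The data are as follows; for a fold with $\ell>0$, exchange $u$ and $v$.

| Module | $(X_i,Y_i)$ | $a_i$ | $L_i(0)$ |
|---|---|---|---|
| fold, brake | $(u/p,\ v/q)$ | $1$ | $1$ |
| brake | $(\xi/p,\ \varphi/q)$ | $2\theta$ | $\theta$ |
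| brake | $(\psi/p,\ \zeta/q)$ | $\gamma$ | $\gamma-h$ |
| gate | $(\zeta/(hp),\ \psi/q)$ | $1$ | $\lambda$ |
| gate | $(\varphi/p,\ \xi/(hq))$ | $2$ | $1$ |

Put $w_i=X_iY_i$. For folds and brakes, $\sum w_i=\omega$ and $\nu\le1/N$. For gates, $\sum w_i=\omega/h$ and $\nu=1/(Nh)$.

By Lemma 3.1, during the excursion $|X|=o(1)$ for folds and brakes, and $|X|\le C_0\sqrt\gamma$ for gates. Hence $Y_i\asymp1$ and $L_i(X)\asymp1$. For gates, all constants in this proof are independent of $\gamma$.

We have $r\Delta Y_i=\rho[(r-1)L_i-\Delta L_i]$. Since $|X|$ is small, (4.1) gives

$$|\Delta X|\lesssim\rho|r-1||X|+\tilde\kappa(\nu+|X|). \tag{4.2}$$

With $\eta_i=\Delta Y_i/Y_i$, it follows that

$$r\eta_i=\rho(r-1)\chi_i+O\big(\rho\tilde\kappa(\nu+|X|)\big),\qquad\chi_i\asymp1.$$

Equation (4.1) also gives

$$w_i^+=(1+\eta_i)\big[w_i(1-r\eta_i)+\tilde\kappa(\nu-w_i)\big]. \tag{4.3}$$

Since $(1/r-1)(r-1)\le0$ and $\rho|1/r-1|=|\Delta\rho|\lesssim1$,

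$$(1+\eta_i)(1-r\eta_i)\le1+(1/r-1)r\eta_i\le1+C\tilde\kappa(\nu+|X|).$$

We always have $1+\eta_i\lesssim1$, so $w_i^+\le2w_i+C\nu$. If the step ends within the excursion, then also $1+\eta_i\gtrsim1$. In that case $w_i^+\le w_i$ whenever $w_i\ge2\nu$. This proves (i).

For (ii), suppose that $\rho r$ exceeds a sufficiently large constant in some step. Then $r\eta_i\ge1$, and (4.3) gives $w_i^+\lesssim\nu$. Such a step must occur in a completed excursion that begins with $|\ell|\le5$. Otherwise $\log(1/\rho^+)\le2\log(1/\rho)+C$ in every step, so $|\ell|\lesssim2^M$ throughout, which is less than $R-1$.

The initial excursion has $w_i=\nu$ at the outset. In both cases the bound $w_i\lesssim\nu$ persists. The last step has $r\le2$, so (4.2) gives $|X^+|\lesssim\nu$. ∎

Open excursions require a different argument, since both members of a pair can be small there. For a brake put $\gamma'=(\gamma-h)/(1-h)$, $\Gamma=1/\gamma'-1$, and

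$$X=\frac{(\xi,\ \zeta,\ \gamma v)}p,\qquad Y=\frac{(\varphi,\ (1-h)\psi,\ u/\gamma')}q.$$

The defining equations become

$$X_1+X_2=h+X_3,\qquad Y_2-Y_1=1-\rho L_2,\qquad Y_3+Y_1=\Gamma-\rho L_3.$$

Here $L_2$ and $L_3$ are affine in $(X_1,X_3)$, with bounded coefficients and positive constant terms $1+\theta$ and $\Gamma-\theta$. Define

$$s=r\Delta Y_1,\qquad f_i=\rho[(r-1)L_i-\Delta L_i],\qquad f^-=\max(0,-f_2,-f_3).$$

With $A_i=X_i/Y_i$, equation (4.1) reads

$$\begin{aligned}
\Delta X_1&=-A_1s+\tilde\kappa(\nu_1/Y_1-X_1),\\
\Delta X_2&=-A_2(s+f_2)+\tilde\kappa(\nu_2/Y_2-X_2),\\
\Delta X_3&=A_3(s-f_3)+\tilde\kappa(\nu_3/Y_3-X_3),
\end{aligned}\tag{4.4}$$

where $\nu_i\lesssim1/N$. Since $\Delta X_1+\Delta X_2=\Delta X_3$, we obtain, with $D=\sum A_i$,

$$Ds=A_3f_3-A_2f_2+\tilde\kappa(\nu_1/Y_1+\nu_2/Y_2-\nu_3/Y_3-h). \tag{4.5}$$

**Lemma 4.2.** *Suppose that a step of a brake begins with $X=o(1)$ and $Y_3\gtrsim1$, and ends with $\ell\ge-o(1)$. Then $X_3^+\lesssim X_3+h$.*

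**Proof.** We have $Y_i\lesssim1$ and $f_i\ge-\rho L_i^+\ge-C\rho$. One of $X_1,X_2$ is at least $h/2$. The positivity of its new value in (4.4) gives $s\le C$. Now apply the third equation of (4.4). ∎

**Lemma 4.3.** *Suppose that an open excursion begins at the starting point, or begins with $X_3\lesssim h$ and $Y_1\le C_0$. Then $\omega\lesssim h$ throughout the excursion and at the next iterate.*

**Proof.** It suffices to show $X_3\lesssim h$. This holds initially, by Lemma 3.1 in the first case. During the excursion,

$$|X|\lesssim\bar\omega:=\Lambda k^{-2},\qquad \tfrac12\le Y_2-Y_1\le1,\qquad Y_1+Y_3\ge\Gamma/2.$$

Split the solution of (4.4) and (4.5) into its $f$-part and its $\tilde\kappa$-part. The $f$-parts of $\Delta X_2$ and $\Delta X_3$ are

$$-\frac{A_2[(A_1+A_3)f_2+A_3f_3]}D\qquad\text{and}\qquad-\frac{A_3[(A_1+A_2)f_3+A_2f_2]}D. \tag{4.6}$$

Here $A_2\le2X_2$. Also $\min(A_3,A_1+A_2)\lesssim h+X_3$, because $Y_1\ge1$ or $Y_3\ge1$.

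*Step 1: the sum of $f^-$.* We claim that on every interval of steps,

$$\sum f^-\le C+o(1)\sum\kappa. \tag{4.7}$$

If all these steps end before $\ell$ turns, then $C$ can be replaced by $o(1)$.

Steps that begin with $\ell>2\log M$ have $f^-\lesssim\rho\lesssim M^{-2}$, so they contribute $o(1)$. The other steps form at most two intervals, on which $\sum a\lesssim k$ and $\sum\rho a\lesssim1$. For these steps put $E=|\Delta X_1|+|\Delta X_3|$.

If $r\le2$, then $\hat p\ge1/3$ and $\hat p=\hat P+O(E)$. By (2.2) and Lemma 3.2(ii),

$$\hat p(1-r)=\mp a+O(E+\bar\omega\kappa+M^{-2}), \tag{4.8}$$

with the upper sign when $\ell$ is increasing.

The $\tilde\kappa$-parts of $\Delta X_1$ and $\Delta X_3$ are at least $-C\bar\omega\tilde\kappa$. To see this, use $\Delta X_1+\Delta X_2=\Delta X_3$ with the first two equations of (4.4) if the $\tilde\kappa$-part of $s$ is negative, and with the last two otherwise. Together with (4.6), this shows that for $r\le2$ the negative parts of $\Delta X_1$ and $\Delta X_3$ are $O(\bar\omega(\kappa+a+E+M^{-2}))$. The same bound holds for $r>2$, because then $a\gtrsim1$.

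The increments telescope, and $X=o(1)$ at both ends of the interval. Therefore

$$\sum E\lesssim o(1)+\bar\omega\Big(k+\sum\kappa\Big)=o(1)\Big(1+\sum\kappa\Big).$$

Since $f^-\lesssim\rho((1-r)_++E)$, the claim follows from (4.8).

*Step 2: the bound on $X$.* Assume for now that $Y_3\ge1$ at the beginning of every step with $r>2$. Then every step satisfies

$$X_3^+\lesssim X_3+h. \tag{4.9}$$

If $Y_3\ge1$, this is Lemma 4.2. Otherwise $r\le2$ and $Y_1,Y_2\ge1$, and (2.1) gives $X_i^+\le3X_i+O(1/N)$ for $i=1,2$.

Suppose that $X_3\ge h$. Using $D\ge A_2$ and $D\ge A_3$ in (4.5), we see that the $\tilde\kappa$-part of $\Delta X_2$ is at most $\tilde\kappa(h+O(1/N)-X_2)$. Hence

$$X_2^+\le X_2(1+Cf^-)+\tilde\kappa(2h-X_2).$$

It follows that $X_2^+\le X_2(1+Cf^--\tilde\kappa/2)$ whenever $X_2\ge4h$. If $X_2<4h$, then $X_2^+\lesssim h$, by the last display or by (4.9). Now (4.7) gives $X_2\lesssim h$ throughout.

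Next suppose that $X_1,X_3\ge h$. The $\tilde\kappa$-part of $\Delta X_3$ is at most

$$\tilde\kappa\Big[\frac{A_3}D\Big(\frac{\nu_1}{Y_1}+\frac{\nu_2}{Y_2}\Big)+\frac{\nu_3}{Y_3}\,\frac{A_1+A_2}D-X_3\Big].$$

The positive terms in the bracket are $O(X_3/(Nh))$. For the first, use $D\ge A_1$ when $Y_1<1$. For the second, use $D\ge A_3$ when $Y_3<1$. Thus $X_3^+\le X_3(1+Cf^--\tilde\kappa/2)$. In the remaining case $X_3\le\max(h,X_2)\lesssim h$, and (4.9) applies. So (4.7) gives $X_3\lesssim h$ throughout.

*Step 3: the assumption of Step 2.* A step with $r>2$ begins before $\ell$ turns. We show by induction that $Y_3\ge2-o(1)$ until then. Initially $Y_3\ge\Gamma/2-C_0\ge2$.

Consider a step that ends before the turn. It has $r\ge1/2$. If $Y_1<1$, apply (2.1) to whichever of the first two pairs has $X_i\ge h/2$. This gives $Y_1^+\le7$, so $Y_3^+\ge2$.

If $Y_1\ge1$, then $D\lesssim h$ by the induction hypothesis and Step 2. From $r\Delta Y_3=f_3-s$ and (4.5) we obtain

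$$\Delta Y_3\ge-4f^-+\kappa/C.$$

By the sharper form of (4.7), any interval of such steps decreases $Y_3$ by at most $o(1)$. ∎

## 5 Steps Near the Zeros

During a visit, multiply the variables of the module and of its inner network by a common factor so that $P,Q=1+o(1)$ at $\ell=0$. Multiply $t$ by the square of that factor. Then $t\lesssim1/N$, and the port variables lie between $1/C_0$ and $C_0$ during the visit. All variables of the module are $O(1)$, also at the iterate that follows the visit.

Call a pair *exposed* if both its members are less than $k^{-5}$. Let $F=Ck^{-10}$ with $C$ sufficiently large.

**Lemma 5.1.** *In a step of a visit, the product $w$ of a pair that is not exposed satisfies*

$$(\sqrt{w^+}-\sqrt F)_+\le(1-\alpha/2)(\sqrt w-\sqrt F)_+.$$

*In particular, $w^+\le\max(w,F)$.*

**Proof.** By (2.1), $\sqrt{w^+/w}\le1-\alpha/2+\alpha t/(2w)$. This settles the case $w\ge t$. If $w<t$, one member grows by a factor $O(k^5)$, and (2.3) gives $w^+\lesssim k^5t$. ∎

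**Lemma 5.2.** *Suppose that a brake begins a visit with $\ell$ increasing and $\omega\lesssim1/N$. Up to and including the first iterate with $e^\ell>1+\theta/2$, we have*

$$\xi\varphi\le F,\qquad \zeta\psi\le F,\qquad\psi\lesssim k^{-6},\qquad e^\ell\le1+\theta+o(1).$$

**Proof.** While $e^\ell\le1+\theta/2$, we have $\varphi\ge\theta p-U\gtrsim1$. By induction $\xi\lesssim F$, so $\zeta\gtrsim h$, and neither pair is exposed. Lemma 5.1 and (2.3) give the first three bounds at the next iterate.

At that iterate, $\varphi>0$ gives $U\le\theta(p+2v)+o(1)$. If $\ell>0$, then $Q=1+o(1)$, $v=o(1)$ and $p=P+o(1)$. Hence $Q\le(1+\theta)P+o(1)$. ∎

In each passage of a zero, one brake with $\theta=\gamma$ and one with $\theta=100$ have $\ell$ increasing. Both arrive from regular excursions. Since $e^3<51$ and $102<e^5$, Lemmas 4.1(ii) and 5.2 give the following facts by induction over the passages.

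- Every regular excursion after a visit begins with $|\ell|\le5$. Hence the conclusions of Lemma 4.1(ii) hold for every visit that follows a regular excursion.
- A step that begins with $|\ell|=o(1)$ ends with $|\ell|\le\gamma+o(1)$.

For a gate of level $g'$, let $d$ refer to the fold or brake that contains it. Lemma 3.1 gives

$$\psi-\varphi=\frac{Q(d-g')}{1-g'}+O(h). \tag{5.1}$$

If one of its pairs is exposed, then $\varphi,\psi\le|\psi-\varphi|+k^{-5}$. One of $\xi,\zeta$ is at least $h/C_0$, and (2.3) bounds the new value of its partner. So in this case

$$\xi^+\varphi^++\zeta^+\psi^+\le C_0h\big(|\psi-\varphi|+|\psi^+-\varphi^+|+h\big). \tag{5.2}$$

**Lemma 5.3.** *A gate has $\omega\le C_0\gamma h$ throughout a visit and at the next iterate.*

**Proof.** Both products begin below $F$. If $(\zeta,\psi)$ is exposed, then (5.1) gives $d=o(1)$, so $|\ell|=o(1)$. The step therefore ends with $d\le2\gamma$. By (5.2) and Lemma 5.1, $\zeta\psi\le C_0\gamma h$ throughout.

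If $(\xi,\varphi)$ is exposed, then $\zeta\ge h/C_0$. Hence $\psi,\psi^+\le C_0\gamma$, and (5.1) gives $\varphi^+\le\psi^++o(1)$. So also $\xi\varphi\le C_0\gamma h$ throughout. ∎

The next lemma explains why gates come in twos. The gate of lower level forces an intermediate iterate, and this keeps the other gate able to block the critical step.

**Lemma 5.4.** *Let $g\in\{g_1,g_2\}$ and $\delta=g^{5/4}$. In a visit of a fold or brake, call an iterate close if $d\le\delta$, and let $z$ be a close iterate. Assume that*

*(a) $\omega\lesssim\delta^2$ up to and including the first close iterate;*

*(b) $\omega\le\Lambda g^2$ up to and including $z$.*

*Then the step from $z$ ends with $d\lesssim g$ and $u,v,\psi\lesssim g$.*

**Proof.** The quantities $h$, $\varepsilon$ and $\Lambda g^2$ are $o(\delta)$. So, by Lemma 3.1, the close iterates up to $z$ have $|\ell|\lesssim\delta$. Let $z_2$ be the first of them. Up to $z_2$ we have $d=1-e^{-|\ell|}+O(\delta)$, so $d$ is nonincreasing up to a total error $O(\delta)$.

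*Step 1: arrival at the gates.* Consider a gate of level $g'\in\{g,(1+\gamma)g\}$. While $d\ge g'+\delta$, we have $\psi\gtrsim\delta$. By induction $\zeta\lesssim F/\delta=o(h)$ and $\xi\gtrsim h$, so neither pair is exposed.

At the first iterate with $d<g'+\delta$, both products are therefore at most $F$. Also $\varphi\lesssim k^{-6}$ there, by (2.3), or by Lemma 4.1(ii) if this iterate begins the gate's visit. Thus $d>g'-\delta$ by (5.1). Call this iterate $z_0$ for the level $(1+\gamma)g$, and $z_1$ for the level $g$.

*Step 2: the state of the upper gate.* We claim that at $z$ the gate of level $(1+\gamma)g$ satisfies

$$\xi\varphi\le C_0\gamma gh,\qquad\zeta\psi\lesssim gh. \tag{5.3}$$

From $z_0$ to $z_1$ it has $|\psi-\varphi|\le2\gamma g$. So (5.3) holds at $z_1$, by (5.2) and Lemma 5.1.

Call an iterate *high* if $d>(1+\gamma/2)g$. At any other iterate $\varphi\gtrsim g$, so the first pair is not exposed. If the second pair is exposed in a step between two such iterates, its new product is $O(gh)$. Hence (5.3) holds at $z$ if no iterate between $z_1$ and $z$ is high.

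Otherwise let $z_3$ be the last high iterate before $z$. It comes after $z_2$. From $z_0$ to $z$ we have $|\ell|\lesssim g$ and $d\lesssim\sqrt\Lambda\,g$, so both products are $O(\sqrt\Lambda\,gh)$ at the successor of $z_3$. By the decay in Lemma 5.1, it suffices to show that the sum $S$ of the step-lengths from $z_3$ to $z$ satisfies $S\gtrsim\log k$.

*Step 3: the bound on $S$.* In this step all variables belong to the fold or brake. From $z_2$ to $z$ we have $|\ell|\lesssim\delta$. Therefore $U-V=O(\delta)$ and $\sum a\lesssim\delta$. In a brake $\varphi\gtrsim1$, so (a) and Lemma 5.1 give $\xi\lesssim\delta^2$. By (3.1),

$$m=(\tfrac14+o(1))d^2+O(\delta|d|+\delta^2).$$

Thus $m$ falls from $\Omega(g^2)$ at $z_3$ to $O(\delta^2)$ at $z$.

Equation (2.2) gives $m^+\ge(1-\alpha)m+\Delta P\Delta Q-\Delta p\Delta q$. By Lemma 3.2(ii), $|\Delta P\Delta Q|\lesssim\delta(\varepsilon\alpha+M^{-2})$. Also,

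$$\Delta p\Delta q\le pq(\alpha-\kappa)^2/4\lesssim\delta a+\delta^2\alpha.$$

Hence

$$m^+\ge(1-\alpha)m-C(\delta^2\alpha+\delta a+M^{-2}). \tag{5.4}$$

For steps with $\alpha>1/2$ we use instead that $m^+\gtrsim m$ whenever $m\ge C\delta^2$, with $C$ large. In that case $v\asymp d$, so it suffices to show $\hat v\ge1/10$. Suppose not. Then $\hat u\ge9/10$ by (2.1). In a brake, $\zeta=\gamma v+O(h+\delta^2)$ gives $\hat\zeta\le1/5$, so $\hat\psi\ge4/5$. Thus $U^+\ge\frac45U-O(\delta^2)$. This contradicts $U^+\le v^++O(\delta)\le U/10+O(\delta)$.

At most $2S$ steps have $\alpha>1/2$. Applying (5.4) to the others, we obtain $g^2C^{-S}\lesssim\delta^2(1+S)$. Therefore $S\gtrsim\log k$, and (5.3) is proved.

*Step 4: the step from $z$.* At $z$ the upper gate has $\varphi\ge g/2$. By (5.3), $\xi\le C_0\gamma h$, so $\zeta\gtrsim h$ and $\psi\lesssim g$. Then $\psi^+\lesssim g$ by (2.3), and $d^+\lesssim g$ by (5.1).

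Finally, the variables of the fold or brake satisfy

$$q-p\ge u+(1-\gamma)v+(\gamma-h)\psi-hp,$$

which gives the remaining bounds. ∎

**Lemma 5.5.** *The following bounds hold throughout a visit and at the next iterate.*

*(i) A fold has $\omega\lesssim g_1^2$.*

*(ii) A brake with $\ell$ increasing has $\omega\lesssim h$. Its next excursion begins with $X_3\lesssim h$ and $Y_1\le C_0$.*

*(iii) A brake with $\ell$ decreasing has $\omega\lesssim g_2^2$, provided that the visit begins with $\omega\lesssim h$.*

**Proof.** (i) Take $g=g_1$. The pair can be exposed only at close iterates. So $uv\le F\le\delta^2$ up to and including the first close iterate. From then on, Lemmas 5.1 and 5.4 give $uv\lesssim g_1^2$ by induction.

(ii) Up to and including the first iterate with $e^\ell>1+\theta/2$, Lemma 5.2 applies. The argument of (i) then gives $uv\lesssim g_1^2$ there.

From that iterate on, $U\ge\theta p/3$, and $U$ is nondecreasing up to $o(1)$. We show by induction that $\psi\le C_0U$. This implies $u\ge U/2$. So $(u,v)$ is not exposed, $v\lesssim g_1^2=o(h)$, and

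$$\xi+\zeta=(1+o(1))hp,\qquad|\varphi-\psi|\le5U.$$

If one of the other two pairs is exposed, the argument for (5.2) bounds both new products by $C_0hU^+$. Otherwise Lemma 5.1 applies. Hence both products remain at most $C_0hU$. This gives $\min(\varphi,\psi)\le C_0U$ and completes the induction. In particular, $\omega\lesssim h$.

In the last step of the visit, (2.3) gives $\min(\varphi^+,\psi^+)\le C_0$. So $Y_1^+\le C_0$, and Lemma 4.2 gives $X_3^+\lesssim h$.

(iii) Take $g=g_2$, and consider a step from an iterate that is not close. We use

$$\varphi=(1-\gamma)\psi+\theta(p+2V)-u.$$

If $(u,v)$ is exposed, then $\xi,\zeta\lesssim h$, $\psi\gtrsim\delta$ and $\varphi\gtrsim1$. By (2.3), $\xi^+,\zeta^+\lesssim h$. Hence $v^+\lesssim h$ and $u^+v^+\lesssim h$.

If $(\xi,\varphi)$ is exposed, then $u\gtrsim1$. So $v^+\lesssim uv+t$, and $\xi^+\varphi^+\lesssim h+uv$.

If $(\zeta,\psi)$ is exposed and $u\ge\theta p/2$, then likewise $\zeta^+\psi^+\lesssim h+uv$. If it is exposed and $u<\theta p/2$, then $\varphi\gtrsim1$, so $v\lesssim h+\xi\varphi=o(\delta)$. Since the iterate is not close, $u\gtrsim\delta$. Then (2.3) gives $\zeta^+\psi^+\lesssim h+v^+\lesssim h+\xi\varphi$.

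Each of these bounds involves only the products bounded before it. Together with Lemma 5.1, they show that $\omega\lesssim h\le\delta^2$ up to and including the first close iterate.

At a close iterate, $(\xi,\varphi)$ is not exposed, and Lemma 5.4 bounds the other two new products by $O(g_2^2)$. So all three products remain $O(g_2^2)$. ∎

**Proof of Theorem 3.2.** Suppose that B fails. Stop the run at the first point of the polygonal path where one of its bounds holds with equality. A shortened step is again a step of Algorithm 1, so we obtain a run of at most $M$ steps that satisfies B.

Apply Lemmas 4.1, 4.3, 5.3 and 5.5 to its successive excursions and visits. At every iterate, the loads are $O(g_1^2)$ for folds, $O(g_2^2)$ for brakes, and at most $C_0\gamma h$ for gates. For small $\gamma$ and large $k$, these are strictly below the bounds in B. This contradicts the equality at the last iterate. ∎

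## 6 Concluding Remarks

Proposition 2.1 and Theorem 3.1 separate the two stages discussed by Zhang and Tapia [10]. In the final stage of a nondegenerate problem, control of the two parameters gives any accuracy within $n+1$ steps. On the problems constructed here, no use of that control brings the objective below the second-best vertex value in polynomially many steps. The bound also covers separate primal and dual ratio tests with the same fraction to the boundary, since by symmetry they produce equal step-lengths.

Theorem 3.1 concerns exact arithmetic, feasible iterates, and the Newton direction with step-length at most one. It does not cover higher-order correctors or independently chosen primal and dual step-lengths. We have not tried to optimize the exponent $1/16$.

The bit length $L$ of our data is doubly exponential in $k$, because the resets in Lemma 4.1 need very long excursions. The theorem is therefore consistent with the known weakly polynomial bounds. It does not exclude the existence of parameter sequences whose length is polynomial in $n$ and $\log L$.
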